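# Asymptotically Sharp Limits on the Risk of Phase Incoherence under Non-Commuting Wide Area Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far static Wide-Area-Control (WAC) with noisy, time-delayed measurements can reduce the risk of phase incoherence in a linearized network of identical generators. The known limit assumes symmetric gains that commute with the network Laplacian. We derive an explicit lower bound on the variance of each phase difference under arbitrary gains. It lies strictly below the known limit, and it becomes exact as the number of distinct Laplacian eigenvalues grows within a bounded interval. In large networks with bounded Laplacian that are connected by lines of non-vanishing strength, non-symmetric gains take all pairs in any sufficiently small fraction of the generators below the known limit, at arbitrarily small cost to every other pair. With noise-free measurements and small delay, the variance of these pairs falls by a factor of more than three, to $191/300$ in natural units. This constant is optimal unless other pairs are sacrificed.

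## I. Introduction

Wide-area control damps the oscillations of a power grid by feeding back remote phase and frequency measurements. These measurements arrive late and carry noise, so raising the gains eventually does harm. Somarakis, Liu and Motee [1] computed the value-at-risk of the phase difference between two generators, and showed that the underlying variance cannot be tuned below a positive limit. Their gain matrices are symmetric and simultaneously diagonalizable with the Laplacian. They expected exact expressions to be out of reach without this assumption.

Related limits for delayed consensus networks [2], [3], including recent bounds on cascading risk [4], rely on the same reduction to scalar modes. So does the theory of optimal delayed gains for spatially invariant systems [5]. Directed couplings have been analyzed without delay [6] and for delayed first-order consensus [7]. For controllers with memory, the limit is a classical prediction error [8], [9]. To our knowledge, the best that unrestricted static gains can do for a pair of generators has not been determined.

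In this work, we ask whether the limit in [1] is imposed by delay and noise, or by the restriction on the gains. We show that part of it is always due to the restriction once the spectrum is rich enough. A static gain constrains the response to a disturbance for *two* delay periods. After that, modes that do not appear in the phase difference can serve as the memory of a predictor. These modes then fluctuate strongly, but in a large network their fluctuations can be spread so thinly that no pair is appreciably affected.

The construction borrows the internal-model structure of the Smith predictor [10], [11] and the use of non-normal amplification against noise [12]. One spectral lemma adapts an argument from [13]. The two-delay limit, its attainment by the grid's own modes, and the resulting trade-offs are the contributions of this paper. All proofs are in the Appendix.

## II. Mathematical Notations

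The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$, and $\mathbf 1$ is the vector of ones. We write $|\cdot|$ for the Euclidean norm and $P_U$ for the orthogonal projection onto $U$.

*Algebraic Graph Theory:* $L$ is the Laplacian of a connected, undirected, weighted graph. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n=\|L\|$, with orthonormal eigenvectors $q_1,\dots,q_n$. For $v\ne0$, let $S(v)$ be the set of distinct eigenvalues whose eigenspaces are not orthogonal to $v$.

*Function Spaces:* A hat denotes the Laplace transform, and the *kernel* of a transfer function is its inverse transform. The Hardy space $H^2$ carries the $L^2$ norm of the kernel. The space $\mathcal A_0$, with the supremum norm, consists of the functions that are continuous on the closed right half-plane $\overline{\mathbb C}_+$, holomorphic inside, and zero at infinity. A function is *real* if $F(\bar s)=\overline{F(s)}$.

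## III. Time-Delayed Power Networks with General Gains

### A. Virtual State Feedback Control

We use the linearized model of [1],

$$\ddot\theta_t+d\dot\theta_t+L\theta_t=a\,w_t+u_{t-\tau},\qquad u_t=-My^{(1)}_t-Ky^{(2)}_t, \tag{1}$$

with measurements $y^{(1)}=\theta+b\,w^{(1)}$ and $y^{(2)}=\dot\theta+b\,w^{(2)}$. Here $w,w^{(1)},w^{(2)}$ are independent standard white noises in $\mathbb R^n$, while $a,d,\tau>0$ and $b\ge0$. In the notation of [1], $a=\eta/J$ and $b=\eta'$.

The gains $M,K$ are arbitrary real matrices. We call them *admissible* if their row and column sums vanish and the noise-free system on $\mathbf 1^\perp$ is exponentially stable. Stability is equivalent to the absence of characteristic roots in $\overline{\mathbb C}_+$.

Let $G$ be the kernel of $\hat G(s)=\big(s^2+ds+L+e^{-s\tau}(M+sK)\big)^{-1}$. The limiting variance of $v^T\theta_t$ is

$$\sigma^2(v)=\int_0^\infty\Big(a^2|v^TG|^2+b^2|v^TGM|^2+b^2|v^TGK|^2\Big)dt\in[0,\infty]. \tag{2}$$

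We write $\sigma_{ij}=\sigma(e_i-e_j)$.

### B. Risk and the Commuting Limit

Fix an unsafe phase difference $\zeta>0$, a safety factor $c>1$, and the Gaussian quantile $\nu$ of the acceptance level. By [1, Theorem 3], the risk of the pair $(i,j)$ is

$$\mathcal R^{(i,j)}=\begin{cases}0,&\nu\sigma_{ij}\le\zeta/c,\\[2pt] \dfrac{c\nu\sigma_{ij}-\zeta}{\zeta-\nu\sigma_{ij}},&\zeta/c<\nu\sigma_{ij}<\zeta,\\[6pt] +\infty,&\nu\sigma_{ij}\ge\zeta.\end{cases} \tag{3}$$

This is nondecreasing in $\sigma_{ij}$, so we state our results for variances.

Put $p_\lambda(s)=s^2+ds+\lambda$, and let $g_\lambda$ be the kernel of $1/p_\lambda$. The least variance of an isolated mode is

$$f(\lambda)=\inf_{(\mu,\kappa)\ \text{stabilizing}}\big(a^2+b^2(\mu^2+\kappa^2)\big)\left\|\frac1{p_\lambda+e^{-s\tau}(\mu+\kappa s)}\right\|_{H^2}^2 . \tag{4}$$

When $L,M,K$ are symmetric and commute pairwise, the modes are independent. The least value of $\sigma^2(v)$ in this class is therefore $v^Tf(L)v$, for every $v\perp\mathbf 1$. We call this the *commuting limit*.

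### C. Problem Statement

We seek the infimum of $\sigma_{ij}$ over all admissible gains. We also ask how much of the improvement over the commuting limit is available without harming the other pairs.

## IV. The Two-Delay Spectral Function

For $\lambda\ge0$ and a locally square-integrable input $h:[0,\infty)\to\mathbb R^2$, extended by zero to negative times, consider

$$\dot x=A_\lambda x-h(t-\tau),\qquad A_\lambda=\begin{bmatrix}0&-\lambda\\1&-d\end{bmatrix},\qquad x(0)=\begin{bmatrix}1\\0\end{bmatrix}, \tag{5}$$

with cost $\mathcal J_\lambda(h)=\int_0^\infty(a^2x_2^2+b^2|h|^2)\,dt$. Taking transforms gives

$$p_\lambda\hat x_2=1-e^{-s\tau}(\hat h_1+s\hat h_2). \tag{6}$$

For $b>0$, let $\Pi_\lambda$ be the positive definite solution of

$$A_\lambda^T\Pi+\Pi A_\lambda+a^2e_2e_2^T=b^{-2}\Pi^2 .$$

By standard linear-quadratic theory, the least remaining cost from a state $x$ at a time $t\ge\tau$ is $x^T\Pi_\lambda x$. It is attained only by the feedback $h(t-\tau)=b^{-2}\Pi_\lambda x(t)$. For $b=0$ we put $\Pi_\lambda=0$, since the state can be steered to zero along a segment in arbitrarily short time.

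In both cases, once $h$ is fixed on $[0,\tau]$, the infimum of $\mathcal J_\lambda$ over its continuations is

$$\Phi_\lambda(h)=a^2\int_0^{2\tau}x_2^2\,dt+b^2\int_0^\tau|h|^2dt+x(2\tau)^T\Pi_\lambda x(2\tau). \tag{7}$$

This infimum is approached by continuations with $h,x_2\in L^2$.

Let $S=(\xi_1,\dots,\xi_r)$ be a list of nonnegative numbers, with repetitions allowed. Let $V_S$ consist of the restrictions to $[0,\tau]$ of the kernels of

$$\frac{\pi(s^2+ds)}{p_{\xi_1}(s)\cdots p_{\xi_r}(s)},\qquad \pi\text{ a real polynomial of degree less than }r .$$

If the entries of $S$ are distinct, $V_S$ is spanned by $g_{\xi_1},\dots,g_{\xi_r}$. Define

$$\phi_S(\lambda)=\min_{h\in V_S^2}\Phi_\lambda(h),\qquad \phi(\lambda)=\phi_{(\lambda)}(\lambda). \tag{8}$$

Evaluating $\phi_S$ is a least-squares problem in $2r$ unknowns. With no restriction on $h$, one obtains the classical prediction error

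$$\phi_\infty(\lambda)=\inf_h\mathcal J_\lambda(h)=a^2\int_0^\tau g_\lambda^2\,dt+x(\tau)^T\Pi_\lambda x(\tau).$$

To compare with (4), let $\gamma$ be the impulse response of a single mode with gains $(\mu,\kappa)$. By (6), the input $h=(\mu,\kappa)^T\gamma$ gives $x_2=\gamma$, and $\mathcal J_\lambda(h)$ is the expression minimized in (4). Since $\gamma=g_\lambda$ on $[0,\tau]$, we have $\phi\le f$. The inequality is always strict.

**Proposition 1.** *For every $\lambda\ge0$ and every list $S$ containing $\lambda$,*

$$0<\phi_\infty(\lambda)\le\phi_S(\lambda)\le\phi(\lambda)<f(\lambda).$$

## V. Least Achievable Risk of Phase Incoherence

### A. The Limit for Arbitrary Gains

**Theorem 1.** *For all real gains $M,K$ and every nonzero $v\perp\mathbf 1$,*

$$\sigma^2(v)\ \ge\ v^T\phi_{S(v)}(L)\,v .$$

This bound uses the static form of the controller only up to time $2\tau$. When the spectrum is rich, nothing is lost by ignoring it afterwards.

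**Theorem 2.** *For all $\Lambda,\delta>0$ there is an integer $m$, depending only on $\Lambda,\delta,a,b,d,\tau$, with the following property. If $\|L\|\le\Lambda$ and $L$ has at least $m$ distinct nonzero eigenvalues, then for each unit vector $v\perp\mathbf 1$ there are admissible gains with*

$$\sigma^2(v)\ <\ v^T\phi_{S(v)}(L)\,v+\delta .$$

No separation of the eigenvalues is required. The number of distinct nonzero eigenvalues is at least the diameter of the graph.

### B. Protecting Generators without Harming the Others

Theorem 2 says nothing about the remaining pairs. To control them, we restrict the class of networks.

**Assumption 1.** *$\|L\|\le\Lambda$, and the lines of weight at least $\ell>0$ connect all generators.*

Any number of weaker lines is allowed, as occurs after Kron reduction.

**Theorem 3.** *For every $\delta>0$ there is $\rho>0$, depending only on $\delta,\ell,\Lambda,a,b,d,\tau$, with the following property. For every network satisfying Assumption 1 and every subspace $W\subset\mathbf 1^\perp$ with $\dim W\le\rho n$, a single admissible pair $(M,K)$ satisfies*

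$$\sigma^2(v)\le(1+\delta)\,v^T\phi(L)v\quad\text{for all }v\in W,$$

$$\sigma^2(v)\le(1+\delta)\,v^Tf(L)v\quad\text{for all }v=e_i-e_j .$$

For example, $W$ may be spanned by the differences $e_i-e_j$ within any set of at most $\rho n$ generators. For small $\delta$, all those pairs then fall strictly below the commuting limit. One may instead take $W$ to be spanned by inter-area modes. By Theorem 1, each of these modes is then within a factor $1+\delta$ of its optimum over all gains.

### C. Special Case: Noise-Free Measurements and Small Delay

Put $\epsilon=d\tau+\|L\|\tau^2$.

**Corollary 1.** *Let $b=0$. As $\epsilon\to0$, uniformly over networks and unit vectors $v\perp\mathbf 1$, with $r=|S(v)|$,*

$$\frac{v^T\phi_{S(v)}(L)v}{a^2\tau^3}=c_r+o(1),\qquad \frac{v^T\phi(L)v}{a^2\tau^3}=c_1+o(1),\qquad \frac{v^Tf(L)v}{a^2\tau^3}=c_*+o(1).$$

*Here $c_*>2$ is an absolute constant, and*

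$$c_r=\frac13+\frac1{(r+1)^2}+\frac{\beta_r}{r+1}+\frac{\beta_r^2}3,\qquad \beta_r=\frac6{(2r+1)(2r+2)(2r+3)}. \tag{9}$$

*In particular, $c_1=191/300$, and $c_r$ decreases to $1/3$.*

In this regime, Theorem 3 with small $\delta$ divides the variance of the protected pairs by more than three.

## VI. Fundamental Limits and Trade-Offs

We next show that Theorem 3 cannot be substantially improved for noise-free measurements and small delay. Put

$$\bar\sigma=\max_{i,j}\sigma_{ij},\qquad X_k=\frac{\sigma^2(q_k)-\phi(\lambda_k)}{a^2\tau^3}\quad(k\ge2).$$

Thus $X_k\ge0$ measures how far mode $k$ lies above its limit.

**Theorem 4.** *Let $b=0$ and let the gains be admissible. There are absolute constants $\epsilon_0,X_*,C>0$ such that the following hold.*

1. *As $\epsilon\to0$, uniformly over networks, gains and pairs,*
$$\sigma_{ij}+4\|L\|\tau^2\,\bar\sigma\ \ge\ \big(\sqrt{2c_1}-o(1)\big)\,a\tau^{3/2}.$$
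2. *If $\epsilon\le\epsilon_0$ and $0<X\le X_*$, then at most $CX^5n\,\bar\sigma^2/(a^2\tau^3)$ modes have $X_k\le X$.*
3. *If $\epsilon\le\epsilon_0$, and either $M,K$ are symmetric or $\lambda_2=\lambda_n$, then $X_k>X_*$ for all $k\ge2$.*

By the first statement, going below $191/300$ by a fixed amount forces some pair to have a variance that is larger by a factor of order $(\|L\|\tau^2)^{-2}$. By the second, the fraction $\rho$ in Theorem 3 must vanish with $\delta$. By the third, reaching the limit requires non-symmetric gains, and network size alone cannot replace the spectral hypothesis of Theorem 2.

## VII. Case Studies

### A. Two Identical Units in a Large Grid

Attach generators $1$ and $2$ to the same end of a long chain, with all line weights equal. Then $e_1-e_2$ is an eigenvector of $L$, so Theorems 1 and 3 match for every delay and noise level. Once the chain is long enough, one controller is nearly optimal for this pair among all gains and keeps every other pair from rising appreciably above its commuting limit.

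Now let $b=0$ and let $\epsilon$ be small. Take $c=3/2$, as in the two-machine example of [1], and $\zeta/\nu=2a\tau^{3/2}$. Since $2c_*>4$, formula (3) assigns infinite risk to every pair under every commuting controller. Since $2c_1<16/9$, the controller of Theorem 3 with small $\delta$ gives the pair $(1,2)$ zero risk.

### B. The Ring

For two neighbors on a ring with equal weights, $|S(e_1-e_2)|=\lfloor n/2\rfloor$. Let $b=0$, and let first $n\to\infty$ and then $\tau\to0$. The preceding results give the following optimal values.

| Class of gains | Limit of $\inf\sigma_{12}^2/(2a^2\tau^3)$ |
|---|---|
| Symmetric and commuting | $c_*>2$ |
| Admissible, with every pair below a fixed multiple (greater than 1) of its commuting limit | $191/300$ |
| Admissible | $1/3$ |

## VIII. Discussion

For networks with bounded, rich spectrum, the least variance of a phase difference under static delayed feedback is given asymptotically by the least-squares problem (8). This holds with delay and measurement noise present together. It does not contradict the bound of [1], which is stated for commuting gains.

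These results identify limits, and they do not amount to a tuning rule. The constructed gains are dense and may be very large. We do not constrain control effort or frequency deviations, and the compactness arguments give no numerical values for $m$ or $\rho$. We also leave open the optimum over symmetric non-commuting gains and the optimum of the network-wide average.

## Appendix

### A. Proofs

Lemmas 1–4 are proved independently in Appendices B and C.

#### 1) Proposition 1

Only the last inequality needs proof. By Lemma 4, $f(\lambda)$ is attained at some $(\mu,\kappa)$, with impulse response $\gamma$. Suppose that $f(\lambda)=\phi(\lambda)$. Then $h=(\mu,\kappa)^T\gamma$ satisfies $\mathcal J_\lambda(h)=\Phi_\lambda(h)$, so the trajectory is optimal after time $2\tau$. This excludes $\mu=\kappa=0$, because $x(2\tau)$ would be nonzero and the zero input would not be optimal.

We claim that $\gamma(t)=Ce^{\beta t}$ on $[\tau,2\tau]$ for some constants $C,\beta$.

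- If $b=0$, then $\gamma$ vanishes after $2\tau$. The closed-loop equation gives $\mu\gamma+\kappa\gamma'=0$ on $[\tau,2\tau]$, which proves the claim.
- If $b>0$, then $x(t)=b^2\Pi_\lambda^{-1}(\mu,\kappa)^T\gamma(t-\tau)$ for $t\ge2\tau$. This solution of an autonomous linear equation stays on a line, so it is an exponential.

Write $D=d/dt$. On $(\tau,2\tau)$, the function $p_\lambda(D)\gamma=-(\mu g_\lambda+\kappa g_\lambda')(t-\tau)$ is nonzero and is annihilated by $p_\lambda(D)$. Hence $Cp_\lambda(\beta)\ne0$ and $Cp_\lambda(\beta)^2=0$, a contradiction. ∎

#### 2) Theorem 1

Put $v_l=q_l^Tv$. For each $l$ with $v_l\ne0$, define

$$h^l=v_l^{-1}\big(v^TGMq_l,\ v^TGKq_l\big)^T .$$

Multiply $\hat G\,\big(s^2+ds+L+e^{-s\tau}(M+sK)\big)=I$ by $v^T$ on the left and $q_l$ on the right. For large $\operatorname{Re}s$, this gives

$$p_{\lambda_l}\,v^T\hat Gq_l=v_l\big(1-e^{-s\tau}(\hat h^l_1+s\hat h^l_2)\big).$$

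By (6), the input $h^l$ produces $x_2=v^TGq_l/v_l$. Expanding (2) in the basis $(q_l)$ therefore gives

$$\sigma^2(v)\ge\sum_{v_l\neq0}v_l^2\,\mathcal J_{\lambda_l}(h^l).$$

On $[0,\tau]$ the feedback has not yet acted, so $v^TG=\sum_kv_kg_{\lambda_k}q_k^T$. Thus $h^l|_{[0,\tau]}\in V_{S(v)}^2$, and $\mathcal J_{\lambda_l}(h^l)\ge\phi_{S(v)}(\lambda_l)$. ∎

#### 3) Theorem 2

We prove the statement, with stabilizing gains, for any symmetric operator $L$ on a finite-dimensional Euclidean space with spectrum in $[0,\Lambda]$ and at least $m$ distinct eigenvalues. The theorem follows by working on $\mathbf 1^\perp$ and extending the gains by zero. Write $v=\sum_{\lambda\in S(v)}v_\lambda q_\lambda$, with unit eigenvectors $q_\lambda$ and $v_\lambda>0$.

*Step 1: Local feedback.* Fix $0<\mu_0<d/\tau$ and put $\chi_\lambda=p_\lambda+\mu_0e^{-s\tau}$. As shown in Appendix B, $\chi_\lambda$ has no zeros in $\overline{\mathbb C}_+$. Each controller below consists of $-\mu_0y^{(1)}$ plus additional commands. A superscript $0$ marks signals produced by the same noise without those commands.

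Let $y_\lambda=(q_\lambda^Ty^{(1)},q_\lambda^Ty^{(2)})^T$. For a real row $Y=(Y_1,Y_2)$ with entries in $H^2$, the stationary variance of $q_\lambda^T\theta^0-e^{-s\tau}Yy^0_\lambda$ is

$$\mathcal I_\lambda(Y)=a^2\|E\|^2+b^2\|Y_1+\mu_0E\|^2+b^2\|Y_2\|^2,\qquad E=\frac{1-e^{-s\tau}(Y_1+sY_2)}{\chi_\lambda}. \tag{10}$$

This is jointly continuous in $(\lambda,Y)$. Its square root is Lipschitz in $Y$, uniformly for $\lambda\in[0,\Lambda]$.

Given an input of (5) with $h,x_2\in L^2$, take $Y=(\hat h_1-\mu_0\hat x_2,\ \hat h_2)$. Then (6) gives $E=\hat x_2$, and so $\mathcal I_\lambda(Y)=\mathcal J_\lambda(h)$. Moreover, $x_2=g_\lambda$ on $[0,\tau]$. Hence, if $\lambda\in S$ and $h|_{[0,\tau]}\in V_S^2$, the kernel of $Y$ also restricts to an element of $V_S^2$.

*Step 2: The case of large $r=|S(v)|$.* By Step 1, continuity of $\phi_\infty$ and compactness, there are rows $Y^\lambda$, taken from a fixed finite set, with

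$$\mathcal I_\lambda(Y^\lambda)<\phi_\infty(\lambda)+\delta/3\qquad(0\le\lambda\le\Lambda).$$

Lemma 1 provides an integer $m_0$ such that, for any set $Z$ of $m_0$ points in $[0,\Lambda]$, each $Y^\lambda$ can be replaced by a row

$$\tilde Y^\lambda=\sum_{\xi\in Z}\frac{\alpha_{\xi\lambda}}{\chi_\xi},\qquad\alpha_{\xi\lambda}\in\mathbb R^{1\times2},$$

at an additional cost of at most $\delta/3$.

For $r\ge m_0$, let $Z\subset S(v)$ index the $m_0$ smallest coefficients $v_\xi$. Then $\sum_{\xi\in Z}v_\xi^2\le m_0/r$. Use the additional command

$$-\sum_{\xi\in Z}\frac{q_\xi}{v_\xi}\sum_{\lambda\in S(v)\setminus Z}v_\lambda\,\alpha_{\xi\lambda}\,y_\lambda .$$

The closed loop is triangular with diagonal entries $\chi_\lambda$, so it is stable. Furthermore,

$$v^T\theta=\sum_{\lambda\in S(v)\setminus Z}v_\lambda\big(q_\lambda^T\theta^0-e^{-s\tau}\tilde Y^\lambda y^0_\lambda\big)+\sum_{\xi\in Z}v_\xi\,q_\xi^T\theta^0 .$$

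The terms are independent. Therefore

$$\sigma^2(v)\le v^T\phi_\infty(L)v+\frac{2\delta}3+\frac{m_0}r\max_{0\le\lambda\le\Lambda}\mathcal I_\lambda(0).$$

Since $\phi_\infty\le\phi_{S(v)}$, the claim holds for all $r\ge r_0$, where $r_0$ does not depend on $L$ or $v$.

*Step 3: Sensors and actuators for bounded $r$.* Suppose that the theorem fails. Then there are counterexamples $(L_k,v_k)$ whose numbers of distinct eigenvalues tend to infinity. By Step 2, $|S(v_k)|<r_0$. Passing to a subsequence, the ordered lists $S_k=S(v_k)$ have a fixed length $r$ and converge to a list $S$.

Let $\bar\lambda_j$ be the distinct entries of $S$, with multiplicities $r_j$. Call the $r_j$ eigenvalues in $S_k$ that tend to $\bar\lambda_j$ the $j$th cluster. Stack the measurements $\sum_{\lambda\in\text{cluster }j}v_\lambda y_\lambda$, over all $j$, into a vector $\mathbf y$.

Let $\xi_1,\dots,\xi_{r_j}$ be the $j$th cluster. The functions $\chi_{\xi_l}$ differ by nonzero constants. So for each $i\le r_j$ there is a partial fraction expansion with real coefficients,

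$$\frac1{\chi_{\xi_1}\cdots\chi_{\xi_i}}=\sum_{l\le i}\frac{\beta_{il}}{\chi_{\xi_l}}.$$

Put $B_{ji}=\sum_{l\le i}\beta_{il}\,q_{\xi_l}/v_{\xi_l}$. An additional command $\sum_{j,i}B_{ji}\mathbf u_{ji}$, with $\mathbf u\in\mathbb R^r$, gives

$$v_k^T\theta=v_k^T\theta^0+e^{-s\tau}T_k\mathbf u,\qquad \mathbf y=\mathbf y^0+e^{-s\tau}N_k\mathbf u. \tag{11}$$

The entries of the row $T_k$ are the reciprocal products above. The entries of $N_k$ are the same functions multiplied by $1$, $s$ or $0$. Hence $T_k$ converges in $H^2$ to the row $T=(\chi_{\bar\lambda_j}^{-i})_{j,i}$, and $N_k$ converges in $\mathcal A_0$ to some $N$.

*Step 4: The target response.* By Step 1, choose rows $Y^j$ whose kernels restrict to elements of $V_S^2$ and which satisfy

$$\mathcal I_{\bar\lambda_j}(Y^j)<\phi_S(\bar\lambda_j)+\delta/2. \tag{12}$$

Concatenate them into a row $\mathbf Y$. On $[0,\tau]$, the kernels of $\chi_{\bar\lambda_j}^{-i}$ and $p_{\bar\lambda_j}^{-i}$ agree, and the latter span $V_S$. Thus $\mathbf Y=T\Gamma+e^{-s\tau}\mathbf Y'$ for a constant real matrix $\Gamma$ and a row $\mathbf Y'$ in $H^2$.

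By Lemma 1, $\chi_{\bar\lambda_1}^{-1}\mathcal A_0$ is dense in $H^2$. After a perturbation that preserves (12), we may therefore assume that

$$\mathbf Y=T(\Gamma+e^{-s\tau}F)$$

for a real matrix $F$ with entries in $\mathcal A_0$. Neither $\Gamma$ nor $F$ depends on $k$.

*Step 5: Realization by static gains.* Choose one unit eigenvector $q_\xi$ for each eigenvalue $\xi\notin S_k$. These modes neither affect (11) nor respond to the commands along $B_{ji}$. Divide them into disjoint groups, one for each entry of $F$ and of $N$, with sizes tending to infinity.

Suppose that every mode in a group receives the additional command $\varrho\,\iota$, where $\iota$ is a scalar signal and $\varrho>0$. For real weights $\alpha_\xi$, define the output of the group as

$$\frac1\varrho\sum_\xi\alpha_\xi\,q_\xi^Ty^{(1)}=e^{-s\tau}\Big(\sum_\xi\frac{\alpha_\xi}{\chi_\xi}\Big)\iota+\frac1\varrho\sum_\xi\alpha_\xi\,q_\xi^T\big(y^{(1)}\big)^0. \tag{13}$$

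For fixed weights, the last term has spectral density $O(\varrho^{-2})$, uniformly in frequency. By Lemma 1, the weights can be chosen so that the sums in parentheses form matrices $F_k\to F$ and $\tilde N_k\to N$ in $\mathcal A_0$.

Let $\mathbf r_F$ and $\mathbf r_N$ be the vectors obtained by adding the group outputs along the rows of $F$ and $N$, respectively. Define

$$\tilde{\mathbf y}=\mathbf y-\mathbf r_N,\qquad \mathbf u=-\Gamma\tilde{\mathbf y}-\mathbf r_F .$$

Drive the groups in column $i$ of $F$ by $\tilde{\mathbf y}_i$, and those in column $i$ of $N$ by $\mathbf u_i$. Every one of these signals is a constant linear function of the present measurements. So this construction defines gains $M,K$ as in (1).

Put $R_k=\Gamma+e^{-s\tau}F_k$. Up to the noise terms in (13),

$$\tilde{\mathbf y}=\mathbf y^0+e^{-s\tau}(N_k-\tilde N_k)\mathbf u,\qquad \mathbf u=-R_k\tilde{\mathbf y}. \tag{14}$$

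*Step 6: Stability and variance.* The matrix $\Delta_k=e^{-s\tau}R_k(N_k-\tilde N_k)$ tends to zero uniformly on $\overline{\mathbb C}_+$. Take $k$ so large that its norm is less than $1$.

Consider a noise-free solution proportional to $e^{st}$ with $s\in\overline{\mathbb C}_+$. Since no $\chi_\lambda$ vanishes at $s$, its amplitudes satisfy (14) with $\mathbf y^0=0$. Hence $\mathbf u=-\Delta_k(s)\mathbf u$, which forces $\mathbf u=0$ and $\tilde{\mathbf y}=0$. All additional commands then vanish, and so does the solution. The closed loop is therefore stable.

Fix such a $k$ and let $\varrho\to\infty$. Since $T_k\in H^2$, the noise terms in (13) make a vanishing contribution to $v_k^T\theta$. Thus $\sigma^2(v_k)$ tends to the variance of $v_k^T\theta^0-e^{-s\tau}\mathbf Y_k\mathbf y^0$, where $\mathbf Y_k=T_k(I+\Delta_k)^{-1}R_k$. By independence of the modes, this variance equals

$$\sum_j\ \sum_{\lambda\in\text{cluster }j}v_\lambda^2\,\mathcal I_\lambda(Y_k^j),$$

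where $Y_k^j$ is the $j$th block of $\mathbf Y_k$.

As $k\to\infty$, we have $\mathbf Y_k\to\mathbf Y$ in $H^2$. By (12) and Lemma 4, $\mathcal I_\lambda(Y^j_k)<\phi_{S_k}(\lambda)+\delta/2$ throughout the $j$th cluster once $k$ is large. For such $k$ and large $\varrho$, the gains satisfy the required inequality. This contradicts the choice of $(L_k,v_k)$. ∎

#### 4) Theorem 3

*Step 1: A dimension-free perturbation bound.* Suppose that a stable system satisfies

$$\|M\|,\|K\|\le C,\qquad\|\hat G(s)\|\le C(1+|s|)^{-2}\quad\text{on }\overline{\mathbb C}_+. \tag{15}$$

Replacing $L$ by $L+\Delta$, with $\|\Delta\|\le1/(2C)$, replaces $\hat G$ by $(I+\hat G\Delta)^{-1}\hat G$. This preserves stability and changes $\hat G$ by at most $2C^2\|\Delta\|(1+|s|)^{-2}$. By (2) and Parseval's identity, $\sigma(v)$ changes by at most $C'\|\Delta\||v|$, where $C'$ depends only on $C,a,b$.

*Step 2: Building blocks.* Suppose that the theorem fails. Then there is a sequence of counterexamples with $\dim W/n\to0$. The case $W=0$ is settled by the optimal commuting gains, so $n\to\infty$. By Lemma 2, we may assume that the empirical spectral distributions converge to a measure with infinite support.

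Fix a small $\delta'>0$, let $m$ be given by Theorem 2 for $\delta'$, and choose distinct $\xi_1,\dots,\xi_m>0$ in that support. For each $\lambda\in[0,\Lambda]$ we use two stable systems:

- A *plain block* is a scalar mode with eigenvalue $\lambda$ and variance below $f(\lambda)+\delta'$.
- A *protected block* has $\operatorname{diag}(\lambda,\xi_1,\dots,\xi_m)$ in place of $L$, and its first coordinate has variance below $\phi(\lambda)+\delta'$.

Protected blocks exist by the operator form of Theorem 2 proved above. By Step 1 and Lemma 4, the gains of either block remain valid for nearby $\lambda$. By compactness, all blocks can be chosen to satisfy (15) with one constant $C$. The same constant serves for any orthogonal direct sum of blocks.

*Step 3: Rounding the spectrum.* Choose $0<\beta\le1/(2C)$ so that $C'\beta\le\delta'$, the intervals $(\xi_j-\beta,\xi_j+\beta)$ are disjoint, and $\phi,f$ vary by at most $\delta'$ over distances $\beta$.

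Round the eigenvalues of $L$ on $\mathbf 1^\perp$ to a fixed finite set $\Xi\subset[0,\Lambda]$. Move each by at most $\beta$, and send those in the $j$th interval to $\xi_j$. Call the resulting operator $\tilde L$. For large $n$, each $\xi_j$ has multiplicity at least a fixed positive fraction of $n$.

Let $W'$ be the sum of the projections of $W$ onto the eigenspaces of $\tilde L$. It is invariant under $\tilde L$, contains $W$, and has dimension $k\le|\Xi|\dim W=o(n)$.

By Lemma 3, the part of the $\xi_j$-eigenspace orthogonal to $W'$ contains a $k$-dimensional subspace $U_j$ with $\max_i|P_{U_j}e_i|\to0$. Since $m$ is fixed, $U=\bigoplus_jU_j$ also satisfies $\max_i|P_Ue_i|\to0$.

*Step 4: Assembly.* Take an orthonormal eigenbasis of $W'$ and orthonormal bases of the $U_j$. Form $k$ protected blocks, each with its first coordinate from $W'$ and one further coordinate from each $U_j$. Use plain blocks on the remaining eigenvectors of $\tilde L$.

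Let $\tilde\sigma$ be the standard deviation (2) for these gains and the operator $\tilde L$. Different blocks are independent and $\phi\le f$, so

$$\tilde\sigma^2(v)\le v^T\phi(\tilde L)v+\delta'|v|^2\qquad(v\in W'),$$

$$\tilde\sigma^2(v-P_Uv)\le v^Tf(\tilde L)v+\delta'|v|^2\qquad(v\perp\mathbf 1).$$

By (15), $\tilde\sigma(P_Uv)$ is at most a constant times $|P_Uv|$. It therefore tends to zero uniformly over $v=e_i-e_j$.

By Step 1, the same gains are admissible for $L$, and $|\sigma(v)-\tilde\sigma(v)|\le\delta'|v|$. Also, $\phi(\tilde L)$ and $f(\tilde L)$ are within $\delta'$ of $\phi(L)$ and $f(L)$ on $\mathbf 1^\perp$. Finally, $\sigma$ obeys the triangle inequality, and $\phi,f$ are bounded above and away from zero on $[0,\Lambda]$. Both claims thus hold for small $\delta'$ and large $n$, a contradiction. ∎

#### 5) Corollary 1

Rescaling time and amplitude replaces $(a,d,L,\tau)$ by $(1,d\tau,\tau^2L,1)$ and divides all variances by $a^2\tau^3$. By Lemma 4, for fixed $r$ it suffices to compute at $d=\lambda=0$ and $S=(0,\dots,0)$.

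There $V_S$ is spanned by $t,t^3,\dots,t^{2r-1}$, and $x_2(t)=t$ on $[0,1]$. By (6), the function $x_2(1+t)$ ranges over $1+t+\operatorname{span}\{t^2,\dots,t^{2r+1}\}$ on $[0,1]$. Hence

$$c_r=\tfrac13+\operatorname{dist}^2_{L^2[0,1]}\big(1+t,\ \operatorname{span}\{t^2,\dots,t^{2r+1}\}\big).$$

The Gram matrix of the monomials has entries $1/(i+j+1)$. Projecting out $t^m$ multiplies the $(i,j)$ entry by $\frac{m-i}{m+i+1}\cdot\frac{m-j}{m+j+1}$. Over $m=2,\dots,2r+1$, the product of $\frac{m-i}{m+i+1}$ is $1/(r+1)$ for $i=0$ and $\beta_r$ for $i=1$. This proves (9).

The convergence is uniform in $r$. Indeed, $\phi_\infty\le\phi_S\le\phi_{S'}$ for every sublist $S'$ of $S$, while $\phi_\infty\to1/3$ and $c_r\to1/3$.

The constant $c_*$ is the value of $f$ at $d=\lambda=0$. By the standard stability criterion [14, Sec. 3.3], $s^2+(\mu+\kappa s)e^{-s}$ is stable exactly when

$$\mu=\omega^2\cos\varphi,\qquad\kappa=\omega\sin\varphi,\qquad0<\omega<\varphi<\pi/2 .$$

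So $c_*$ is finite, $0<\kappa<1.6$, and $0<\mu<\varphi^2(\pi/2-\varphi)<0.6$. On $[1,3]$, the terms of second order in the gains are nonnegative, and the impulse response satisfies

$$\gamma(t)\ge t-0.8(t-1)^2-0.1(t-1)^3 .$$

Thus $\int_1^{5/2}\gamma\,dt>1.59$. The Cauchy–Schwarz inequality gives $c_*\ge\frac13+\frac{1.59^2}{1.5}>2$. ∎

#### 6) Theorem 4

Rescale so that $a=\tau=1$. Below, $C$ denotes absolute constants, and unmarked norms of kernels are $L^2$ norms.

*Statement 1.* Let $v=e_i-e_j$ and $v_l=q_l^Tv$. We have $\big(p_0+L+e^{-s}(M+sK)\big)\hat G=I$, and $Gq_l=g_{\lambda_l}q_l$ on $[0,1]$. Hence, on $[0,2]$,

$$v^TGq_l+g_0*\big((Lv)^TGq_l\big)=v_lg_0-\Big[(v^TMq_l)\,g_0*g_{\lambda_l}+(v^TKq_l)\,g_0'*g_{\lambda_l}\Big](t-1).$$

By (6) and (8), the squared $L^2[0,2]$ norm of the right side is at least $v_l^2\phi_{(\lambda_l)}(0)=v_l^2(c_1-o(1))$. Since $0\le g_0(t)\le t$, convolution with $g_0$ has norm at most $2$ on $L^2[0,2]$. Summing over $l$ and applying the triangle inequality gives

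$$\sigma(v)+2\sigma(Lv)\ge\sqrt{2c_1}-o(1).$$

The vector $Le_i$ is a combination of the vectors $e_i-e_k$ with nonnegative coefficients of sum $L_{ii}\le\|L\|$. Hence $\sigma(Lv)\le2\|L\|\bar\sigma$, which proves the statement.

*Statement 2.* Write $G_{kl},M_{kl},K_{kl}$ for entries in the basis $q_2,\dots,q_n$. Then

$$X_k=\Big(\int_0^2G_{kk}^2\,dt-\phi(\lambda_k)\Big)+\int_2^\infty G_{kk}^2\,dt+\sum_{l\ne k}\|G_{kl}\|^2 \tag{16}$$

is a sum of three nonnegative terms. Put $Z_k=\sum_{l\ne k}\|G_{lk}\|^2$. For $0\le t\le1$,

$$G_{kl}(1+t)=\delta_{kl}\,g_{\lambda_k}(1+t)-M_{kl}(g_{\lambda_k}*g_{\lambda_l})(t)-K_{kl}(g'_{\lambda_k}*g_{\lambda_l})(t).$$

For small $\epsilon$, the two convolutions are $C^1$-close to $t^3/6$ and $t^2/2$. So for $k\ne l$,

$$|M_{kl}|+|K_{kl}|+\|G_{kl}\|_{C^1[1,2]}\le C\|G_{kl}\|. \tag{17}$$

Suppose that $X_k\le X_*$. The first term of (16) is a uniformly strictly convex quadratic in $(M_{kk},K_{kk})$ with minimum zero. For small $\epsilon_0$ and $X_*$, these two gains are therefore bounded, and $G_{kk}(1+t)$ is $C^1$-close to the minimizer at $\epsilon=0$. That minimizer is

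$$1+t-\tfrac{21}2t^2+\tfrac{91}{10}t^3,$$

whose value at $t=1$ is $3/5$. Hence $G_{kk}(2)\in[\frac12,1]$ and $|G'_{kk}(2)|\le C$.

On $(2,3)$, the closed-loop equation, (17) and the Cauchy–Schwarz inequality give

$$|p_{\lambda_k}(D)G_{kk}|=\Big|\sum_l\big(M_{kl}G_{lk}+K_{kl}G'_{lk}\big)(t-1)\Big|\le C\big(1+\sqrt{X_kZ_k}\big).$$

Thus $G_{kk}\ge1/4$ on an interval starting at $t=2$ of length at least $C^{-1}(1+\sqrt{X_kZ_k})^{-1/2}$. The second term of (16) then yields

$$X_k^4\,(1+X_kZ_k)\ge1/C. \tag{18}$$

After decreasing $X_*$, this implies $Z_k\ge X_k^{-5}/C$. The statement follows from

$$\sum_kZ_k\le\sum_{l\ge2}\sigma^2(q_l)=\frac1n\sum_{i<j}\sigma_{ij}^2\le n\bar\sigma^2 .$$

*Statement 3.* Suppose that $X_k\le X_*$. If the gains are symmetric, then so is $G$. Hence $Z_k\le X_k$, which contradicts (18) for small $X_*$.

If $\lambda_2=\lambda_n$, expanding $\hat G$ in powers of $e^{-s}$ shows that $p_{\lambda_2}(D)^3G_{kk}=0$ on $(2,3)$. This is a monic equation of order six with bounded coefficients, so $\int_2^3G_{kk}^2\,dt\ge G_{kk}(2)^2/C$. Since $G_{kk}(2)\ge1/2$, this contradicts (16) for small $X_*$. ∎

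### B. Construction of Filters from Network Modes

Recall that $\chi_\lambda=p_\lambda+\mu_0e^{-s\tau}$ with $0<\mu_0<d/\tau$. For $s\in\overline{\mathbb C}_+$ with imaginary part $\omega$, we have $\omega\operatorname{Im}\chi_\lambda(s)\ge(d-\mu_0\tau)\omega^2$. Also, $\chi_\lambda(s)>0$ when $\omega=0$. Hence $\chi_\lambda$ has no zeros in $\overline{\mathbb C}_+$ for $\lambda\ge0$.

By compactness, $|\chi_\xi(s)|\ge(1+|s|)^2/C$ on $\overline{\mathbb C}_+$ for all $\xi$ in a connected complex neighborhood $\Omega$ of $[0,\Lambda]$.

**Lemma 1.** *Let $\mathcal X$ be $H^2$ or $\mathcal A_0$. For each $\lambda\ge0$, the space $\chi_\lambda^{-1}\mathcal A_0$ is dense in $\mathcal X$. Moreover, for each real $F\in\mathcal X$ and $\delta>0$ there is $m$ such that any $m$ distinct points $\xi_j\in[0,\Lambda]$ admit real weights with*

$$\Big\|F-\sum_j\frac{\alpha_j}{\chi_{\xi_j}}\Big\|_{\mathcal X}<\delta .$$

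*Proof.* The functions $F(s+1/k)(1+s/k)^{-3}$ lie in $\chi_\lambda^{-1}\mathcal A_0$ and converge to $F$ in $\mathcal X$. This proves the first claim.

Put $z=1/\chi_0$. Since $\operatorname{Re}\chi_0'\ge d-\mu_0\tau>0$ on the convex set $\overline{\mathbb C}_+$, the function $\chi_0$ is injective there. Thus $z$ maps $\overline{\mathbb C}_+\cup\{\infty\}$ homeomorphically onto a closed Jordan domain, conformally in the interior.

By Mergelyan's theorem [15, Theorem 20.5], a function that is continuous on such a domain and holomorphic inside is a uniform limit of polynomials. So every element of $\mathcal A_0$ is a uniform limit of polynomials in $z$. Since $z\in\mathcal X$ and $z\mathcal A_0$ is dense, the powers $z,z^2,\dots$ span a dense subspace of $\mathcal X$.

It suffices to find complex weights, because their real parts do at least as well. If no $m$ works, the Hahn–Banach theorem gives functionals $\psi_m$ of norm one such that $|\psi_m(F)|\ge\delta$ and $\xi\mapsto\psi_m(1/\chi_\xi)$ has $m$ zeros in $[0,\Lambda]$. As $\mathcal X$ is separable, a subsequence converges weak-$*$ to some $\psi$ with $\psi(F)\ne0$.

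The functions $\psi_m(1/\chi_\xi)$ are holomorphic and uniformly bounded on $\Omega$, so along this subsequence they converge locally uniformly. By Hurwitz's theorem, their limit $\psi(1/\chi_\xi)$ vanishes identically. Its Taylor coefficients at $\xi=0$ are $\pm\psi(z^k)$ for $k\ge1$. Hence $\psi=0$, a contradiction. ∎

**Lemma 2.** *Under Assumption 1 with fixed $\ell,\Lambda$, every weak limit of the empirical spectral distributions of $L$ as $n\to\infty$ has infinite support.*

*Proof.* We adapt the vertex-deletion argument of [13]. The matrix $A=\Lambda I-L$ is positive semidefinite with nonnegative entries. Suppose that its limiting distribution has finite support. Let $\alpha$ be the largest point of the support and $\pi_0>0$ its mass. Fix an integer $R>1/\pi_0$.

Root a spanning tree whose lines have weight at least $\ell$, and classify its vertices by depth modulo $R$. Delete the root and the smallest class. This removes at most $n/R+1$ vertices, and every vertex is within $R$ tree steps of a deleted one. Let $A'$ be the principal submatrix on the remaining vertices.

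Each remaining vertex starts a closed walk of length $2R$ in the tree that visits a deleted vertex. So the corresponding principal submatrix of $A^{2R}$ dominates $A'^{\,2R}+\ell^{2R}I$ entrywise. Consequently,

$$\operatorname{tr}A^{2Rk}\ge\operatorname{tr}\big(A'^{\,2R}+\ell^{2R}I\big)^k\qquad(k\ge1).$$

By interlacing, $A'$ has at least $(\pi_0-1/R-o(1))n$ eigenvalues above $\alpha-o(1)$. Dividing by $n$ and passing to the limit gives

$$\alpha^{2Rk}\ge(\pi_0-1/R)\big(\alpha^{2R}+\ell^{2R}\big)^k,$$

which fails for large $k$. ∎

**Lemma 3.** *If $E\subset\mathbb R^n$ has dimension $N$ and $1\le k<N$, then some $k$-dimensional subspace $U\subset E$ satisfies $\max_i|P_Ue_i|^2\le3\sqrt{k/N}$.*

*Proof.* Choose $U$ uniformly at random. Then $|P_Ue_i|^2$ equals $|P_Ee_i|^2$ times a beta variable with mean $k/N$ and variance at most $2k/N^2$. Since $\sum_i|P_Ee_i|^4\le N$, the variances of the $|P_Ue_i|^2$ sum to at most $2k/N$. For some $U$, every $|P_Ue_i|^2$ is therefore within $\sqrt{2k/N}$ of its mean, and that mean is at most $k/N$. ∎

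### C. The Spectral Functions $\phi_S$ and $f$

Here we also allow $d=0$.

**Lemma 4.** *For lists of fixed length, the minimum in (8) exists, and $\phi_S(\lambda)$ is continuous in $(S,\lambda,d)$. The function $f$ is finite for $d>0$. Wherever it is finite, it is attained and is continuous in $(\lambda,d)$.*

*Proof.* The kernels of $1/(p_{\xi_1}\cdots p_{\xi_i})$, for $i\le r$, form a basis of $V_S$ that depends continuously on $(S,d)$. The matrix $\Pi_\lambda$ is continuous in $(\lambda,d)$. In this basis, $\Phi_\lambda$ is therefore a quadratic polynomial with continuous coefficients.

Its quadratic part dominates $a^2\|g_\lambda*h_1+g_\lambda'*h_2\|^2_{L^2[0,\tau]}$. If this norm vanishes, analyticity gives

$$\pi_1(s^2+ds)+s\,\pi_2(s^2+ds)=0,$$

where $\pi_1,\pi_2$ are the numerators that define $h_1,h_2$. If nonzero, the two terms have degrees of different parity, so both vanish. The quadratic part is thus positive definite, which proves the first claim.

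For $d>0$, the gains $(\mu_0,0)$ are stabilizing, so $f$ is finite. Fixed stabilizing gains remain stabilizing, with continuous cost, under small changes of $(\lambda,d)$. Hence $f$ is upper semicontinuous.

Now let $(\lambda_k,d_k)\to(\lambda,d)$, and take stabilizing gains $(\mu_k,\kappa_k)$ with bounded costs. These costs dominate $\Phi_{\lambda_k}\big((\mu_k,\kappa_k)^Tg_{\lambda_k}\big)$, so the gains are bounded by the first part of the proof. Pass to a subsequence along which the gains converge and the costs tend to their lower limit.

The impulse responses converge locally uniformly. By Fatou's lemma, the cost of the limiting gains is at most that lower limit. In particular, their impulse response lies in $L^2$, so the reciprocal of their characteristic function lies in $H^2$. It therefore has no poles in $\overline{\mathbb C}_+$, and the limiting gains are stabilizing. This proves lower semicontinuity and attainment. ∎
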